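# MERGEABLE ATTENTION ON INDEPENDENT KEYS REDUCES TO LINEAR-ATTENTION STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A block summary for attention may inspect every key in its block before choosing which combinations of values to keep. Linear attention writes each token separately and merges by addition. How much state does the extra freedom save? We determine the worst-case answer, up to a constant factor, when the keys are independent and every subset of positions is an allowed block. If an attention map merges exactly with $r$ value vectors, then with probability $1-\delta$ a linear-attention state of $O(r\log(r/\delta))$ vectors gives its exact output for all queries and all values. This count does not depend on the context length, and we prove a matching lower bound. The map needs no symmetry or smoothness. The features are fixed in advance for the given length and key distributions, and may depend on position. The readout is linear in the state, with coefficients that depend on the query and keys. The same count simulates approximate summaries with a constant-factor loss in mean squared weight error, outside the failure event. For independent Gaussian values, the simulation extends to arbitrary nonlinear block encoders with a bit budget. Limited independence does not suffice: for $r\ge2$, a context of $n$ keys that are $(r+1)$-wise independent can require $n-1$ features.

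## 1 INTRODUCTION

Tiled and distributed attention work because a block of tokens can be replaced by a small state. For softmax at a fixed query, one value vector and two scalars suffice (Milakov & Gimelshein, 2018; Dao et al., 2022). Anonymous (2027) defines the *merge-rank* of an attention map as the least number of value vectors in such a state, and computes it for positive real-rate exponential-polynomial generators. That work asks which attention maps a fixed state budget permits and answers the question within one family. What can be said about all maps of merge-rank $r$?

The difficulty is that the stored coefficients may depend on the whole block. A summary can select its top-scoring tokens, cut at gaps between scores, or project onto directions fitted to its keys. The optimal states of Anonymous (2027) make little use of this freedom. For scores $x_i$, they are a change of basis of the sums $\sum_i x_i^pe^{ax_i}v_i$, in which each coefficient depends on one token. Sums of this kind are the states of linear attention (Katharopoulos et al., 2020).

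We show that this form is universal for independent keys, provided that arbitrary subsets of positions can be summarized. Every rank-$r$ summary can be replaced by $O(r\log(r/\delta))$ fixed token features, with failure probability $\delta$ and a readout that depends on the query and keys. An exact summary remains exact on every token. An approximate summary loses a constant factor in mean squared weight error. A first-match retrieval map shows that the feature count is optimal.

The proof builds the features from one independent calibration context. Its main step compares two independent families of random subspaces. Within a fixed $r$-dimensional space, a vector close to every member of the first family is close to the sum of the second, with high probability, and $O(\log(r/\delta))$ members suffice. We then extend the simulation to nonlinear encoders of Gaussian values and to causal decoding, and show that it fails under limited independence.

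## 2 PROBLEM SETUP

Let $x=(x_1,\dots,x_n)$ be random keys, with $x_i$ in a standard Borel space $\Omega_i$. At a fixed query, the keys can simply be real scores. An *attention map* is a measurable function $w=w(q,x)\in\mathbb R^n$, with output

$$A=\sum_{i=1}^n w_iv_i,\qquad v_i\in\mathbb R^D. \tag{1}$$

The weights may depend on position and need not be positive or normalized. The query $q$ may be random and may depend on the keys in any way. We call the values *Gaussian* if their entries are independent standard normal variables, independent of $(q,x)$. Norms are Euclidean or operator norms, and $C,c>0$ denote absolute constants.

**Value-linear summaries.** A *rank-$r$ summary* assigns a measurable $r\times|S|$ matrix $M_S(x_S)$ to every $S\subseteq[n]$. The block stores $M_SV_S$, where $V_S$ has its values as rows, together with any key-only information. This includes the measurable summaries in the model of Anonymous (2027). The maps there are permutation equivariant, so any subset of the list can serve as a block.

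Let $P_S=P_S(x_S)$ be the orthogonal projection onto the row space of $M_S$, and define the residual

$$\rho_S(w)=(I-P_S)w_S. \tag{2}$$

**Lemma 1 (Residuals and decoding).** *Suppose a decoder receives the query, all keys, and the summaries of the blocks of a partition $\mathcal P$. If it is exact for all values, then $\rho_S(w)=0$ for every $S\in\mathcal P$. For Gaussian values, its mean squared error is at least $D\sum_{S\in\mathcal P}\mathbb E\|\rho_S(w)\|^2$.*

*Proof.* The first claim is the kernel argument of Anonymous (2027). Adding $\rho_S(w)z^\top$ to $V_S$ preserves the summary and changes the output by $\|\rho_S(w)\|^2z$. For the second claim, condition on $(q,x)$. The matrices $(I-P_S)V_S$ are centered, mutually independent, and independent of all summaries. They contribute the stated variance to $A$. ∎

Call a vector $u\in\mathbb R^n$ *compatible* with $x$ if $\rho_S(u)=0$ for all $S$. If a map merges exactly on every partition, its weights are compatible for every query. In general, define the *merge error* $\varepsilon$ by

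$$\varepsilon^2=\max_{\mathcal P}\sum_{S\in\mathcal P}\mathbb E\|\rho_S(w)\|^2. \tag{3}$$

**Linear-attention states.** Measurable features $\phi_i:\Omega_i\to\mathbb R^R$ define an additive state and a readout,

$$Z=\sum_i\phi_i(x_i)v_i^\top,\qquad Z^\top b=\sum_i\langle b,\phi_i(x_i)\rangle v_i. \tag{4}$$

The vector $b\in\mathbb R^R$ may depend on $(q,x)$, but not on the values. Let $\Phi(x)$ be the matrix with rows $\phi_i(x_i)^\top$. The state reproduces Equation (1) for all values exactly when $w$ lies in the column space $\operatorname{col}\Phi(x)$. For Gaussian values, the best readout has conditional mean squared error $D\operatorname{dist}(w,\operatorname{col}\Phi(x))^2$.

## 3 THEORY

### 3.1 OPTIMAL STATE REQUIREMENTS

**Theorem 1 (Linearization).** *Let $x_1,\dots,x_n$ be independent, $r\ge1$ and $0<\delta\le1/2$. Suppose an attention map has a rank-$r$ summary with merge error $\varepsilon<\infty$. There are deterministic features $\phi_i:\Omega_i\to\mathbb R^R$ with*

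$$R\le Cr\log(r/\delta),$$

*and a set $\mathcal G$ of key lists of probability at least $1-\delta$, with the following properties.*

*(a) For $x\in\mathcal G$, every compatible vector lies in $\operatorname{col}\Phi(x)$. In particular, an exactly mergeable map is reproduced for all queries and all values.*

*(b) $\mathbb E\big[\mathbf 1_{\mathcal G}(x)\operatorname{dist}(w,\operatorname{col}\Phi(x))^2\big]\le C\varepsilon^2$.*

The keys need not be identically distributed, and $n$ is arbitrary.

#### 3.1.1 CALIBRATION-BASED CONSTRUCTION

The construction has three steps. First, one random block of the context predicts the weights on half of the positions. Second, we replace blocks of the actual context by blocks of a calibration context, which can be fixed in advance. Third, an erasure code fills in most positions that individual calibration blocks fail to predict.

Set $d=\lceil C_1\log(r/\delta)\rceil$, $K=\kappa d$ and $s=\lfloor\gamma d\rfloor$. Appendix A fixes the absolute constants $\kappa\in\mathbb N$ and $\gamma>0$. We then take $C_1$ sufficiently large, and in particular ensure $s\ge\gamma d/2\ge1$.

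Give each position an independent uniform label in $\{1,2\}\times[K]$. Let $T$ contain the positions with first label $1$, and let $S_a$ contain those labeled $(2,a)$. We build features on $T$. Exchanging the first labels gives the features on its complement. For any nonnegative $g$ independent of the labels,

$$\mathbb E\sum_{i\in T}g(S_a\cup\{i\},i)=K\,\mathbb E\sum_{i\in S_a}g(S_a,i). \tag{5}$$

Indeed, given the other labels, position $i$ is $K$ times as likely to lie in $T$ as in $S_a$.

**Prediction from one block.** Let $y$ be a key list on $S_a$. For $i\in T$, put $P=P_{S_a\cup\{i\}}(y,x_i)$, and call $i$ *free over $y$* if $P_{ii}>1/2$. Define $\lambda_{a,i}(y)\in\mathbb R^{S_a}$ by

$$\lambda_{a,i}(y)=\begin{cases}0,&i\text{ free over }y,\\ (P_{ij})_{j\in S_a}/(1-P_{ii}),&\text{otherwise.}\end{cases} \tag{6}$$

Given the labels and $y$, this vector depends only on $x_i$. Set

$$\Lambda_a(y)=\sum_{i\in T}\mathbb E_{x_i}\big[\lambda_{a,i}(y)\lambda_{a,i}(y)^\top\big].$$

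Let $L_a(y)$ be spanned by the range of $P_{S_a}(y)$ and the eigenvectors of $\Lambda_a(y)$ with eigenvalue greater than $K$. The vectors predicted by the block form the subspace

$$U_a(y)=\big\{z\in\mathbb R^T:\ \text{for some }b\in L_a(y),\ z_i=\langle b,\lambda_{a,i}(y)\rangle\text{ at every nonfree }i\big\}. \tag{7}$$

All these objects are measurable, since range projections and spectral projections are Borel functions of a matrix.

**Lemma 2 (Block prediction).** *Take $y=x_{S_a}$, with expectations over labels and keys. The expected number of free positions is at most $2Kr$, and $\mathbb E\dim L_a(y)\le3r$. With probability at least $1-2re^{-K}$, every $u\in\mathbb R^n$ satisfies*

$$\operatorname{dist}(u_T,U_a(y))^2\le E_a(u):=8\sum_{i\in T}\big(\rho_{S_a\cup\{i\}}(u)\big)_i^2+6K\|\rho_{S_a}(u)\|^2. \tag{8}$$

**Transfer to calibration blocks.** Let $\nu_1,\dots,\nu_K$ be independent uniform vectors in $\{-1,1\}^d$, independent of everything else. Let $e_1$ be the first coordinate vector of $\mathbb R^d$.

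**Lemma 3 (Subspace transfer).** *Fix a subspace $W\subseteq\mathbb R^T$ of dimension at most $r$. Let $U_1,\dots,U_K$ be any independent random subspaces of $\mathbb R^T$, and let $(U'_1,\dots,U'_K)$ be an independent copy. With probability at least $1-2re^{-K/16}-2rd4^{-d}$, every $u\in W$ admits vectors $z_a\in U'_a$ such that*

$$\sum_{i\in T}\Big\|\sum_{a=1}^Kz_a(i)\nu_a-u_ie_1\Big\|^2\le\frac{64}{K}\sum_{a=1}^K\operatorname{dist}(u,U_a)^2. \tag{9}$$

The first coordinate in Equation (9) already places $u$ near the sum of the $U'_a$. The other coordinates supply redundancy, so that each position can ignore a different set of calibration blocks.

**Lemma 4 (Erasure decoding).** *With probability at least $1-2e^{-cd}$, every $F\subseteq[K]$ with $|F|\le s$ admits $p_F\in\mathbb R^d$ satisfying*

$$\langle p_F,e_1\rangle=1,\qquad\langle p_F,\nu_a\rangle=0\quad(a\in F),\qquad\|p_F\|^2\le2. \tag{10}$$

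Appendices A–C prove the three lemmas.

**Proof of Theorem 1.** Draw a calibration list $x'$ with the law of $x$, independently of everything else. Write $\omega$ for the labels, $x'$ and the vectors $\nu_a$. For $i\in T$, let

$$F_i=\{a:\ i\text{ is free over }x'_{S_a}\},\qquad\mathcal C=\{i\in T:|F_i|>s\}.$$

We call $\mathcal C$ the cache. Set $\psi_i=0$ on the cache, and elsewhere in $T$ set

$$\psi_i(x_i)=\Big(\langle p_{F_i},\nu_a\rangle\,\Pi_a\lambda_{a,i}(x'_{S_a})\Big)_{a=1}^K\in\bigoplus_{a=1}^KL_a(x'_{S_a}), \tag{11}$$

where $\Pi_a$ projects orthogonally onto $L_a(x'_{S_a})$. Given $\omega$, both $\psi_i$ and membership of $i$ in the cache depend only on $x_i$. Given the labels, $(x'_{S_a},x_T)$ has the law of $(x_{S_a},x_T)$. Lemma 2 therefore gives

$$\mathbb E\sum_a\dim L_a(x'_{S_a})\le3Kr,\qquad\mathbb E|\mathcal C|\le\frac{2K^2r}{s}\le CKr. \tag{12}$$

Condition on the labels and $x_T$. Independence of the keys allows us to apply Lemma 3 to

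$$W=\operatorname{range}P_T(x_T),\qquad U_a=U_a(x_{S_a}),\qquad U'_a=U_a(x'_{S_a}).$$

Suppose the conclusions of Lemmas 3 and 4 hold, and that Equation (8) holds for every $a$. This fails with probability at most $Cre^{-cd}$.

Take any $w\in\mathbb R^n$ and put $u=P_Tw_T$. Choose $z_a$ as in Equation (9), and let $b_a$ represent $z_a$ as in Equation (7). With $b=(b_a)_a$, every $i\in T\setminus\mathcal C$ satisfies

$$\Big\langle p_{F_i},\sum_az_a(i)\nu_a-u_ie_1\Big\rangle=\langle b,\psi_i(x_i)\rangle-u_i.$$

Here the terms with $a\in F_i$ vanish by Equation (10), and the other terms obey Equation (7). Also $\operatorname{dist}(u,U_a)^2\le2\|\rho_T(w)\|^2+2E_a(w)$. Cauchy–Schwarz and Equation (9) now give

$$\begin{aligned}\sum_{i\in T\setminus\mathcal C}\big(w_i-\langle b,\psi_i(x_i)\rangle\big)^2&\le2\|\rho_T(w)\|^2+\frac{256}{K}\sum_a\operatorname{dist}(u,U_a)^2\\&\le514\|\rho_T(w)\|^2+\frac{512}{K}\sum_aE_a(w)=:E(w).\end{aligned} \tag{13}$$

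The form $E$ vanishes on compatible vectors. For the random weights of the attention map, Equation (5) gives $\mathbb EE_a(w)=14K\,\mathbb E\|\rho_{S_a}(w)\|^2$. The sets $T,S_1,\dots,S_K$ partition $[n]$ and are independent of $(q,x)$, so $\mathbb EE(w)\le7168\,\varepsilon^2$.

Repeat the construction on the complement of $T$, using separate feature coordinates. From now on, $\mathcal C$ denotes the union of the two caches and $E$ the sum of the two forms. Consider four functions of $\omega$:

- the conditional probability that a lemma's conclusion fails;
- the total feature dimension;
- $\mathbb E[|\mathcal C|\mid\omega]$;
- $\mathbb E[E(w)\mid\omega]$.

By Markov's inequality, some $\omega$ makes each at most five times its mean. Fix this $\omega$. For large $C_1$, the conditional failure probability is at most $\delta/2$. In particular, the vectors $p_F$ exist.

The cache size is now a sum of independent indicators with mean $O(Kr)$. Choose an integer $m=O(Kr)$ that is at least $K$ and at least six times this mean. Chernoff's bound gives $\Pr(|\mathcal C|>m)\le2^{-m}\le\delta/2$. Append the features

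$$\mathbf 1[i\in\mathcal C]\,(1,i,\dots,i^{m-1}). \tag{14}$$

When $|\mathcal C|\le m$, polynomial interpolation shows that they span every vector supported on $\mathcal C$. Let $\mathcal G$ be the set of key lists on which this size bound and the lemmas' conclusions hold. On $\mathcal G$, Equation (13) gives $\operatorname{dist}(w,\operatorname{col}\Phi(x))^2\le E(w)$ for every $w$. Both claims follow, with $R=O(Kr)$. ∎

#### 3.1.2 FEATURE LOWER BOUND

**Theorem 2 (The logarithm is necessary).** *Let $r\ge1$, $0<\delta\le1/8$, $L=\lfloor\log_2(r/(4\delta))\rfloor$ and $n\ge r(L+1)$. There are independent binary keys and a nonnegative normalized attention map with an exact associative rank-$r$ summary, such that any features reproducing the map for all queries with probability at least $1-\delta$ have $R\ge rL/4$.*

*Proof.* Form $r$ groups of $L+1$ consecutive positions. In each group, the first $L$ keys are independent fair bits and the last key is $1$. Unused positions have key $0$. Query $g\in[r]$ puts weight one on the first position of group $g$ whose key is $1$. A block keeps its earliest such token from each group. This summary is exact and associative, and has rank $r$.

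Call a random-bit position $i$ *fresh* if

$$\phi_i(1)\notin\operatorname{span}\{\phi_j(x_j):j>i\}.$$

Freshness depends only on later keys. The fresh positions with $x_i=1$ have linearly independent features, so the expected number of fresh positions is at most $2R$.

Say that a group *fails* if its first $1$ is at a nonfresh random-bit position. No readout can isolate that position, so the probability that some group fails is at most $\delta$. Let $\mathcal A_g$ be the event that group $g$ has a nonfresh random-bit position and no later group fails. In expectation, at most $2R/L$ groups have $L$ fresh positions. Hence

$$\sum_g\Pr(\mathcal A_g)\ge r-2R/L-r\delta.$$

Reveal the keys from last to first. On $\mathcal A_g$, we identify the last nonfresh random-bit position of group $g$ before revealing its bit. With conditional probability at least $2^{-L}$, this bit is $1$ and all earlier bits of the group are $0$. Then $g$ is the last failing group. These outcomes are disjoint for different $g$, so

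$$\delta\ge2^{-L}(r-2R/L-r\delta).$$

Since $2^L\delta\le r/4$ and $\delta\le1/8$, we obtain $R\ge5rL/16$. ∎

The worst-case feature count on independent keys is therefore $\Theta(r\log(r/\delta))$.

### 3.2 BEYOND VALUE-LINEAR SUMMARIES

Quantization and value-dependent eviction are nonlinear in the values. For Gaussian values, they obey the same simulation theorem once their memory is counted in bits.

**Theorem 3 (Arbitrary block encoders).** *Let the keys be independent, the values Gaussian, and $\mathbb E\|w\|^2<\infty$. Suppose every partition admits a scheme of the following kind. Each block $S$ sends $B\ge1$ bits computed from $(x_S,V_S)$, possibly with randomness. A decoder that sees the messages, the query and all keys has mean squared error at most $\varepsilon^2D$.*

*Put $r=\lceil2B/D\rceil$. For every $0<\delta\le1/2$, there is a linear-attention state with $R\le Cr\log(r/\delta)$ whose readout $\widehat A$ satisfies*

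$$\mathbb E\big[\mathbf 1_{\mathcal G}(x)\|A-\widehat A\|^2\big]\le C\varepsilon^2D$$

*for a set $\mathcal G$ of key lists of probability at least $1-\delta$.*

**Proof mechanism.** Given the block's keys, diagonalize the second-moment matrix of its weights. A message of $B$ bits can reduce the value variance by more than half in at most $2B/D$ eigendirections. Keeping the leading $r$ directions is therefore within a factor two of the encoder's error, and Theorem 1 applies. Appendix D gives the proof.

### 3.3 DEPENDENT KEYS

Short-range dependence has a bounded cost. Suppose the keys within each residue class modulo $m$ are mutually independent. Applying Theorem 1 to each class with failure probability $\delta/m$ gives $O(mr\log(mr/\delta))$ features. The squared merge errors of the classes sum to at most $\varepsilon^2$, because their partitions combine into a partition of $[n]$. Thus both conclusions of the theorem persist.

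Without some such assumption, the simulation fails.

**Proposition 1 (Limited independence).** *For $n>r\ge2$, there are $(r+1)$-wise independent keys and a positive normalized attention map with an exact associative rank-$r$ summary, such that reproducing the map with probability at least $1/2$ requires $R\ge n-1$.*

The example in Appendix E hides a secret that any $r+1$ keys reveal and no single key determines.

## 4 METHOD

**Least-squares readout.** The optimal coefficient vector in Equation (4) is

$$b=\Big(\sum_i\phi_i\phi_i^\top\Big)^{+}\sum_iw_i\phi_i, \tag{15}$$

where $+$ denotes the pseudoinverse. The Gram matrix is additive. For an exactly mergeable map, the second sum is obtained by running the original summary with the features in place of the values. Both computations use only keys. The simulation thus stores $R$ value vectors, the original key-only state, and $O(R^2)$ further scalars. It never rereads a token.

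**Token routing.** The interpolation features in Equation (14) can be replaced by a literal cache of $O(r\log(r/\delta))$ tokens. Each token enters either the additive state or the cache according to its own key and position. No token is later evicted.

**Position-free features.** In the fixed-query model of Anonymous (2027), one feature map can serve every position.

**Corollary 1.** *Let a permutation-equivariant map on real scores have an exact measurable rank-$r$ summary that depends only on the block's list. Let the $n$ scores be i.i.d. with an atomless law, and let $0<\delta\le1/2$. There is a single map $\phi:\mathbb R\to\mathbb R^R$, with $R\le Cr\log(r/\delta)$, such that with probability at least $1-\delta$ some $b$ satisfies $w_i=\langle b,\phi(x_i)\rangle$ for all $i$.*

**Causal execution.** A causal layer needs an output for every prefix. Dyadic intervals provide all of them together.

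**Corollary 2.** *Let the keys be independent and $0<\delta\le1/2$. Suppose one rank-$r$ summary is exact on every partition of every prefix $[t]$, $t\le n$. Then $O(r\log(rn/\delta)\log(2n))$ additive value accumulators, with fixed token features and a fixed reset schedule, reproduce all prefix outputs for all queries and values with probability at least $1-\delta$.*

Appendix F proves both corollaries.

## 5 RELATED WORK

**Attention state requirements.** The closest work is Anonymous (2027), from which we take the value-linear model and the kernel argument. It computes the merge-rank of specified generators. Jenkinson Alvarez (2026) determines the exact continuous state dimension of attention with a fixed positive kernel, for positively weighted histories. Chen et al. (2026) give nearly tight streaming bounds for softmax in several parameter regimes. These results start from a particular weight formula and allow worst-case inputs. Theorem 1 starts from an arbitrary summary and assumes independent keys.

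**Linear states.** Equation (4) is the state of Katharopoulos et al. (2020), with a more general readout. Gram-matrix readouts appear in the Mesa layer (von Oswald et al., 2025), and dyadic states in log-linear attention (Guo et al., 2025). Bick et al. (2026) route each token to a recurrent state or a cache using only that token's representation. Our construction arrives at this memory layout, although its readout differs from theirs.

**Summaries and sketches.** Agarwal et al. (2013) study mergeable summaries in general. Li et al. (2014) convert turnstile streaming algorithms into linear sketches, and Kallaugher & Price (2020) examine the limits of that equivalence. That conversion uses deletions. Here deletions are unavailable, and independence takes their place.

**Proof tools.** Equation (5) is a form of the sampling lemma of Gärtner & Welzl (2001). Equation (6) is the leave-one-out formula of least squares (Allen, 1974), and the calibration list is a ghost sample (Vapnik & Chervonenkis, 1971). The normalization in Lemma 3 adapts M-estimators of scatter (Maronna, 1976; Tyler, 1987). The erasure step resembles gradient coding (Tandon et al., 2017), and Proposition 1 uses the secret sharing of Shamir (1979). We know of no earlier statement of Lemma 3 or of the simulation theorem.

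## 6 CONCLUSION

On independent keys, summaries that adapt to arbitrary blocks save at most a factor $O(\log(r/\delta))$ in value state over fixed token features with a key-dependent readout. First-match retrieval attains this factor. The comparison covers exact and approximate merging, so under these assumptions a lower bound for linear-attention states also gives a lower bound for every value-linear block summary.

## LIMITATIONS

Keys in trained models are generally dependent, and our features depend on the key distributions and the context length. The theorem does not cover order-dependent recurrences that can merge only adjacent intervals. It counts real value vectors and does not bound numerical precision or the cost of evaluating features. Its approximation guarantee concerns squared weight error, which measures output error for Gaussian values. The constants are large, and we report no experiments.

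## A CONCENTRATION TOOLS AND ERASURE DECODING

We use three published estimates. Let $N$ be the $K\times d$ sign matrix with rows $\nu_a^\top$.

**Matrix exponential bound** (Tropp, 2012, Lemmas 3.4 and 5.8). For independent symmetric matrices $0\preceq X_j\preceq I$ and real $\theta$,

$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_jX_j\Big)\le\operatorname{tr}\exp\Big((e^\theta-1)\sum_j\mathbb EX_j\Big). \tag{16}$$

**Sample covariance bound** (Vershynin, 2018, Theorem 4.6.1 and its proof). For $t\ge0$, with probability at least $1-2e^{-t^2}$,

$$\|N^\top N-KI\|\le C\big(\sqrt K(\sqrt d+t)+(\sqrt d+t)^2\big).$$

Integrating this tail gives an absolute $C_0$ such that, for $K\ge d$,

$$\big(\mathbb E\|N^\top N-KI\|^{2d}\big)^{1/(2d)}\le C_0\sqrt{Kd}. \tag{17}$$

**Restricted isometry** (Vershynin, 2018, Theorem 10.5.11). There is an absolute $C_2$ such that, if $d\ge C_2s\log(eK/s)$, then with probability at least $1-2e^{-cd}$,

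$$\|N^\top\beta\|^2\ge\tfrac d2\|\beta\|^2\quad\text{for all }\beta\text{ with at most }s\text{ nonzero entries}. \tag{18}$$

Fix a positive integer $\kappa\ge256C_0^2$, so that the right side of Equation (17) is at most $K/16$. Then fix $0<\gamma\le1/4$ with $C_2\gamma\log(e\kappa/\gamma)\le1$, so that Equation (18) applies.

**Proof of Lemma 4.** Assume Equation (18), and let $|F|\le s$. Every $z=\sum_{a\in F}\beta_a\nu_a$ satisfies

$$\langle z,e_1\rangle^2\le s\|\beta\|^2\le\frac{2s}{d}\|z\|^2\le\frac12\|z\|^2.$$

Hence the component $g$ of $e_1$ orthogonal to $\operatorname{span}\{\nu_a:a\in F\}$ has $\|g\|^2\ge1/2$. Take $p_F=g/\|g\|^2$. ∎

## B PREDICTION FROM ONE BLOCK

We prove Lemma 2. Write $S=S_a$, omit the index $a$ and the argument $y=x_S$, and put $\ell_i=(P_{S\cup\{i\}})_{ii}$.

**Counts.** Equation (5) gives

$$\mathbb E\sum_{i\in T}\ell_i=K\,\mathbb E\operatorname{tr}P_S\le Kr.$$

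The expected number of free positions is therefore at most $2Kr$. Row $i$ of an orthogonal projection has squared norm equal to its diagonal entry. For nonfree $i$, this gives

$$\|\lambda_i\|^2=\frac{\ell_i-\ell_i^2}{(1-\ell_i)^2}\le\min(1,2\ell_i).$$

Thus $\mathbb E\operatorname{tr}\Lambda\le2Kr$. Since $\dim L\le r+\operatorname{tr}\Lambda/K$, we obtain $\mathbb E\dim L\le3r$.

**Error amplification.** Condition on the labels and $x_S$. Let $\Pi$ project onto $L^\perp$, and set

$$H=\sum_{i\in T}\Pi\lambda_i\lambda_i^\top\Pi.$$

The summands are independent and lie between $0$ and $I$. The conditional mean $\Pi\Lambda\Pi$ has trace at most $\operatorname{tr}\Lambda$, and its norm is at most $K$ by the definition of $L$. Apply Equation (16) with $\theta=1$, and use $e^{(e-1)t}-1\le(t/K)(e^{2K}-1)$ for $0\le t\le K$. Conditionally,

$$\Pr(\|H\|>3K)\le\frac{\mathbb E\operatorname{tr}(e^H-I)}{e^{3K}-1}\le\frac{\operatorname{tr}\Lambda}{K}\cdot\frac{e^{2K}-1}{e^{3K}-1}\le\frac{\operatorname{tr}\Lambda}{K}e^{-K}.$$

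After averaging, this probability is at most $2re^{-K}$.

**Prediction.** Assume $\|H\|\le3K$. Given $u\in\mathbb R^n$, let $b$ be the projection of $u_S$ onto $L$. Then $u_S-b\in L^\perp$ and $\|u_S-b\|\le\|\rho_S(u)\|$. For nonfree $i$, Equation (6) gives

$$u_i-\langle b,\lambda_i\rangle=\frac{(\rho_{S\cup\{i\}}(u))_i}{1-\ell_i}+\langle u_S-b,\lambda_i\rangle.$$

The denominator is at least $1/2$. The squares of the last terms sum to at most $3K\|\rho_S(u)\|^2$. Free coordinates are unrestricted in Equation (7) and contribute no error. Squaring and summing proves Equation (8). ∎

## C SUBSPACE TRANSFER

We prove Lemma 3. Assume $W\ne0$ and fix $\eta>0$. In an orthonormal basis of $W$, let $Q_a$ be the matrix of the quadratic form

$$u\mapsto\operatorname{dist}(u,U_a)^2+\eta\|u\|^2.$$

Define $Q'_a$ from $U'_a$ in the same way. These matrices lie between $\eta I$ and $(1+\eta)I$.

### C.1 A matrix median

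On positive definite matrices $G$, consider

$$f(G)=\frac1K\sum_a\mathbb E\log\det(Q_a+G)-\frac12\log\det G.$$

If $G$ has eigenvalues $g_j$, then $f(G)\ge\sum_j\big(\log(\eta+g_j)-\frac12\log g_j\big)$. Each summand is bounded below and tends to infinity as $g_j\to0$ or $g_j\to\infty$. Hence $f$ has a minimizer, at which

$$\frac1K\sum_a\mathbb E(Q_a+G)^{-1}=\frac12G^{-1}.$$

Change the basis of $W$ so that the quadratic form $G$ becomes the identity. This change is deterministic. We keep the names $Q_a,Q'_a$ for the matrices of the same forms, and write $|u|$ for the new coordinate norm. Set

$$X_a=I-(Q_a+I)^{-1},\qquad Y_a=(Q'_a+I)^{-1}.$$

Each family consists of independent matrices between $0$ and $I$, with means summing to $(K/2)I$. By Equation (16) with $\theta=-1$, each sum has an eigenvalue below $K/4$ with probability at most

$$r\exp\big(K/4-(1-e^{-1})K/2\big)\le re^{-K/16}.$$

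Since $X_a\preceq Q_a$, with probability at least $1-2re^{-K/16}$ we have

$$\sum_aQ_a\succeq\frac K4I,\qquad\sum_aY_a\succeq\frac K4I. \tag{19}$$

### C.2 Adding redundancy

Put $\Theta_a=\nu_a\nu_a^\top-I$ and $\Delta=\sum_aY_a\otimes\Theta_a$. Conditional on the $Y_a$,

$$\mathbb E\operatorname{tr}\Delta^{2d}=\sum_{a_1,\dots,a_{2d}}\operatorname{tr}(Y_{a_1}\cdots Y_{a_{2d}})\;\mathbb E\operatorname{tr}(\Theta_{a_1}\cdots\Theta_{a_{2d}}).$$

The first trace has absolute value at most $r$. Every entry of $\Theta_a$ is zero or a product of two signs, and every monomial in independent uniform signs has mean zero or one. The second factor is therefore nonnegative. Since $\sum_a\Theta_a=N^\top N-KI$, Equation (17) yields

$$\mathbb E\operatorname{tr}\Delta^{2d}\le r\,\mathbb E\operatorname{tr}(N^\top N-KI)^{2d}\le rd\,(K/16)^{2d}.$$

Markov's inequality gives $\|\Delta\|\le K/8$ except with probability $rd4^{-d}$. Equation (17) likewise gives $\|N\|^2\le2K$ except with probability $4^{-d}$. On these events and that of Equation (19),

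$$\Gamma:=\sum_aY_a\otimes\nu_a\nu_a^\top=\Big(\sum_aY_a\Big)\otimes I+\Delta\succeq\frac K8I. \tag{20}$$

### C.3 Encoding a vector

For $u\in W$, define

$$\xi=\Gamma^{-1}(u\otimes e_1),\qquad u_a=Y_a(I\otimes\nu_a^\top)\xi\in W.$$

Then $\sum_au_a\otimes\nu_a=\Gamma\xi=u\otimes e_1$. Using $Q'_a\preceq Y_a^{-1}$ and Equations (19)–(20),

$$\sum_au_a^\top Q'_au_a\le\sum_au_a^\top Y_a^{-1}u_a=\xi^\top\Gamma\xi\le\frac8K|u|^2\le\frac{32}{K^2}\sum_au^\top Q_au.$$

Now view $u_a$ as a vector of $\mathbb R^T$, and let $z_a$ be its orthogonal projection onto $U'_a$. By definition, $\|z_a-u_a\|^2\le u_a^\top Q'_au_a$. The left side of Equation (9) is thus

$$\Big\|\sum_a(z_a-u_a)\otimes\nu_a\Big\|^2\le\|N\|^2\sum_a\|z_a-u_a\|^2\le\frac{64}{K}\sum_a\operatorname{dist}(u,U_a)^2+64\eta\|u\|^2.$$

It remains to remove $\eta$. The minimum of the left side of Equation (9) over $z_a\in U'_a$ is a squared distance to a subspace. It is attained and does not depend on $\eta$. The events that this minimum obeys the last bound for all $u\in W$ decrease as $\eta\downarrow0$. Each has probability at least $1-2re^{-K/16}-2rd4^{-d}$, so their intersection does too. ∎

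## D NONLINEAR ENCODERS

We prove Theorem 3. For each $S$, let $\Sigma_S(x_S)=\mathbb E[w_Sw_S^\top\mid x_S]$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and measurably chosen orthonormal eigenvectors $f_1,f_2,\dots$. Let $P_S$ project onto the first $\min(r,|S|)$ of them. This defines a rank-$r$ summary with

$$\mathbb E\big[\|\rho_S(w)\|^2\mid x_S\big]=\sum_{k>r}\sigma_k.$$

Fix a partition and its scheme. Condition on any random seeds and reveal them to the decoder. Let $\widehat V_S$ be the conditional mean of $V_S$ given $x_S$ and the block's message, and put

$$J_S(x_S)=\mathbb E\big[(V_S-\widehat V_S)(V_S-\widehat V_S)^\top\mid x_S\big].$$

Given $(q,x)$, the pairs consisting of a block's values and its message are independent across blocks. The law of each pair depends only on $x_S$. The optimal decoder is therefore $\sum_S\widehat V_S^\top w_S$, with mean squared error $\sum_S\mathbb E\operatorname{tr}(\Sigma_SJ_S)$.

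Fix $x_S$. The vectors $V_S^\top f_k$ are independent standard Gaussians in $\mathbb R^D$. Their mutual informations $I_k$ with the message, measured in bits, consequently sum to at most $B$. The Gaussian rate–distortion bound (Cover & Thomas, 2006, Chapter 10) says that $I_k$ bits of information about such a vector leave mean squared error at least $D2^{-2I_k/D}$. Hence

$$f_k^\top J_Sf_k\ge D\,2^{-2I_k/D}.$$

At most $r$ indices have $I_k>D/2$, so $\operatorname{tr}(\Sigma_SJ_S)\ge\frac D2\sum_{k>r}\sigma_k$. Summing over blocks gives $\sum_S\mathbb E\|\rho_S(w)\|^2\le2\varepsilon^2$ for every partition. Apply Theorem 1(b) with the readout in Equation (15). ∎

## E A SEPARATION UNDER LIMITED INDEPENDENCE

We prove Proposition 1. Choose a prime $p>2n$ and a uniformly random polynomial $f$ of degree at most $r$ over $\mathbb F_p$. The keys $x_i=f(i)$ are $(r+1)$-wise independent. Assign a vector $w^f$ in the open probability simplex to each $f$. The map uses $w^f$ on the key list of $f$, and uniform weights on all other lists.

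A block of at most $r$ tokens stores them all. A larger block is consistent with at most one polynomial. It stores $\sum_{i\in S}v_i$ and, if that polynomial $f$ exists, also $f$ and $\sum_{i\in S}w_i^fv_i$. The state of a union is computable from the states of its parts. This gives an exact associative rank-$r$ summary.

Suppose features of dimension $R\le n-2$ reproduce the weights for a set of $m\ge p^{r+1}/2$ polynomials. Note that $m>n^2p$. These $m$ weight vectors are polynomial functions of $npR$ feature entries and $mR$ readout entries, and

$$npR+mR\le n^2p+m(n-2)<m(n-1).$$

They therefore lie in a null subset of the product of $m$ simplices, which has dimension $m(n-1)$. There are finitely many sets of polynomials, so almost every assignment $(w^f)_f$ avoids all these null sets. ∎

## F POSITION-FREE AND CAUSAL FORMS

**Proof of Corollary 1.** The scores are almost surely distinct. If $n<18\log(3/\delta)$, the monomials of degree below $n$ suffice.

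Otherwise, feed each block to the summary in increasing score order. This preserves exactness and makes the projections $P_S$ equivariant. Within each half of the construction, Equation (11) then depends on $i$ only through $x_i$. Use $x_i$ as the interpolation node in Equation (14). The larger half now carries a single feature map $\psi$ that reproduces its weights with probability at least $1-\delta$. By exchangeability, $\psi$ has this property on every fixed set of at most $n/2$ positions.

Partition the line into intervals of equal probability, so finely that all scores occupy distinct intervals with probability at least $1-\delta$. Color the intervals independently and uniformly with three colors. Except with probability $\delta$, the token colors can be coupled to agree with i.i.d. colors independent of the scores. By Hoeffding's inequality, all three i.i.d. classes have size at most $n/2$ except with probability $3e^{-n/18}\le\delta$.

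Let $\phi(x)$ place $\psi(x)$ in one of three coordinate blocks according to the color of $x$. Each class has its own readout coordinates, so the total failure probability is at most $5\delta$. Fix a coloring that attains this bound, and replace $\delta$ by $\delta/5$. ∎

**Proof of Corollary 2.** Consider the intervals $I_{h,j}=(2j\,2^h,(2j+1)2^h]$ contained in $[n]$, where $h,j\ge0$. There are $n$ of them, one for each right endpoint. Apply Theorem 1(a) to the summary restricted to each interval, with failure probability $\delta/n$. If an interval lies in $[t]$, the restriction to it of every prefix-$t$ weight vector is compatible. With probability at least $1-\delta$, all these restrictions are reproduced.

The binary expansion of $t$ partitions $[t]$ into such intervals, with at most one per level $h$. At level $h$, accumulate the state of $I_{h,j}$, retain it until time $(2j+2)2^h$, and then clear it. Every interval needed at time $t$ is then available, and their readouts sum to the output. There are at most $1+\log_2n$ levels, each with $O(r\log(rn/\delta))$ accumulators. ∎
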